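# Representatives Are Optimal for One-Round and Relaxed-Metric Forest Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric forest completion (MFC) asks for a lightest spanning tree containing a given forest with $t$ components on $n$ points. Veldt et al. (2026) obtain a 2-approximation by comparing a few representatives with all other points, and ask for lower bounds that apply to every subquadratic algorithm. We prove such bounds in two settings. They allow randomization, and for fixed ratios they are tight up to constant factors whenever $t$ lies between a sufficiently large constant and $n/4$.

First, consider metric algorithms that choose all queries before seeing any distance, forest weights included. Ratio $c$ costs $\Theta(n^2)$ queries for $c<2$, $\Theta(nt)$ for $2\le c<3$, and $\Theta(t^2)$ for $c\ge3$. The existing single-representative algorithm is of this kind, so both its ratio and its query count are optimal in this class.

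Second, allow full adaptivity, but assume only that $d(x,z)\le\rho\,(d(x,y)+d(y,z))$ for some fixed $\rho>1$. Put $p=\log_2(2\rho)$ and $k=n^{1-1/p}t^{1/p}$. Given the forest weights, ratio $c$ costs $\Theta(n^2)$ queries for $c<\rho$, $\Theta(nk)$ for $\rho\le c<\rho^2$, and $\Theta(k^2)$ for $c\ge\rho^2$. The multi-representative algorithm attains the middle bound. We extend these results to more general triangle inequalities and to minimum spanning trees with imperfect predictions.

## 1 Introduction

Minimum spanning trees (MSTs) underlie single-linkage clustering and many other methods of data analysis. When the input is a set of $n$ points with a black-box metric, the main expense is evaluating distances. Without further information, finding a constant-factor approximation takes $\Omega(n^2)$ evaluations (Indyk, 1999).

Veldt et al. (2025) avoid this barrier with a prediction: a forest with $t$ components, whose quality is measured by a parameter $\gamma\ge1$. Their algorithm, MFC-Approx, fixes one representative per component and completes the forest using the $O(nt)$ edges incident to representatives. Veldt et al. (2026) prove that it has ratio 2 for the completion problem and $2\gamma$ for MST. They also introduce MultiRepMFC, which allows several representatives per component. An example shows that badly chosen representatives can lose a factor of 2, but it says nothing about other algorithms. They leave open whether a lower bound on the ratio holds for all subquadratic algorithms.

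**Our contributions: sharp thresholds and matching algorithms.** We identify two settings where such bounds hold, and where comparing representatives with all points is an optimal use of queries.

The first keeps the metric assumption and considers *one-round* algorithms. Like MFC-Approx, these send all their queries in a single batch that depends on no distance. The second allows arbitrary adaptivity and supplies the forest weights, but relaxes the triangle inequality by a factor $\rho>1$. In each setting the query complexity of ratio $c$ has three regimes. In the table, $k=n^{1-1/p}t^{1/p}$ with $p=\log_2(2\rho)$, the parameters $c,\rho,\gamma$ are fixed, and $t$ lies between a large constant and $n/4$.

| Setting | All pairs | Representatives to all points | Representatives only |
|---|---|---|---|
| **One round, metric** | $\Theta(n^2)$ | $\Theta(nt)$ | $\Theta(t^2)$ |
| MFC | $c<2$ | $2\le c<3$ | $c\ge3$ |
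| MST | $c<\gamma+1$ | $\gamma+1\le c<\gamma+2$ | $c\ge\gamma+2$ |
| **Adaptive, $\rho$-relaxed** | $\Theta(n^2)$ | $\Theta(nk)$ | $\Theta(k^2)$ |
| MFC | $c<\rho$ | $\rho\le c<\rho^2$ | $c\ge\rho^2$ |
| MST | $c<\max\{\gamma,\rho\}$ | $\max\{\gamma,\rho\}<c<\rho^2$ | $c>\max\{\gamma,\rho^2\}$ |

For example, take $\rho=2$ and $t=\sqrt n$. No subquadratic algorithm has a fixed ratio below 2, even with a perfect prediction. Ratio 2 costs $\Theta(n^{7/4})$ queries, and so does ratio $3.99$. Ratio 4 costs $\Theta(n^{3/2})$, and so does every larger constant.

We prove the adaptive bounds for a general class of homogeneous triangle inequalities. Only two numbers associated with the inequality matter: one sets the thresholds and the other sets the number of representatives.

Some restriction is necessary for these thresholds. With both an exact metric and known forest weights, our upper bound gives every constant ratio above 1 with $O(t^2)$ queries. The regime in which MultiRepMFC is optimal appears under any fixed relaxation, however small.

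## 2 Preliminaries and Related Work

Let $\mathcal X$ be a set of $n$ points, and let $d$ be a symmetric nonnegative function that vanishes exactly on the diagonal. We write $w(F)$ for the total $d$-weight of an edge set $F$, and $T_{\mathcal X}$ for an MST.

**Forest completion.** The initial forest has edge set $E_t$, weight $W=w(E_t)$, and components $\mathcal P=\{P_1,\dots,P_t\}$. An optimal completion $M^*$ is a lightest edge set for which $T^*=E_t\cup M^*$ is a spanning tree. Ratios for MFC are measured against $w(T^*)=W+w(M^*)$, and we keep the name MFC when $d$ is not a metric.

Among all MSTs, choose one whose set $I$ of edges inside components is heaviest. The overlap of the forest is $\gamma(\mathcal P)=W/w(I)$. The other edges of this MST connect the components, so
$$W=\gamma(\mathcal P)\,w(I),\qquad w(M^*)\le w(T_{\mathcal X})-w(I).\tag{1}$$
In *MST with overlap $\gamma$*, we are promised $\gamma(\mathcal P)\le\gamma$. Any spanning tree may be returned, and its weight is compared with $w(T_{\mathcal X})$.

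**Representative algorithms.** Given nonempty sets $R_i\subseteq P_i$ with union $R$, let
$$\operatorname{cost}(P_i)=\max_{x\in P_i}\min_{r\in R_i}d(x,r),\qquad \operatorname{cost}(\mathcal P,R)=\sum_i\operatorname{cost}(P_i).$$
MultiRepMFC$(R)$ finds the lightest completion whose edges have at least one endpoint in $R$, using at most $n|R|$ queries. MFC-Approx is the case of one arbitrary representative per component. We write RepPairs$(R)$ for the variant that requires both endpoints to lie in $R$. It uses at most $|R|^2$ queries.

**Query models.** An *adaptive* algorithm receives the forest and its edge weights, and queries distances one at a time. A *one-round* algorithm receives the forest without weights and chooses all its queries at once. Both may perform unlimited computation and output edges they never queried. We count worst-case queries and require success probability at least $2/3$ on every input. All our upper bounds are deterministic.

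**Generalized triangle inequalities.** We use a homogeneous version of the triangle functions of Bessenyei and Páles (2014). Let $\Phi:[0,\infty)^2\to[0,\infty)$ be continuous, symmetric and nondecreasing, with $\Phi(su,sv)=s\Phi(u,v)$ for $s\ge0$ and $\Phi(1,0)\ge1$. A *$\Phi$-space* satisfies $d(x,z)\le\Phi(d(x,y),d(y,z))$ for all $x,y,z$. Define
$$\rho=\Phi(1,0),\qquad p=\min\{s\ge1:\ \Phi(\theta^s,(1-\theta)^s)\le1\text{ for some }\theta\in(0,\tfrac12]\},$$
and put $k=n^{1-1/p}t^{1/p}$, so that $t\le k\le n$. Monotonicity gives
$$\Phi(u,v)\ge\rho\max\{u,v\}.\tag{2}$$

We call $\Phi$ *admissible* if the minimum defining $p$ is attained, and assume this throughout. It is automatic when $\rho>1$. Indeed, the set is nonempty, and (2) keeps $\theta$ away from zero along a minimizing sequence, so compactness applies. The main examples are as follows.

| Spaces | $\Phi(u,v)$ | $\Phi(1,0)$ | $p$ |
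|---|---|---|---|
| Relaxed metrics | $\rho(u+v)$ | $\rho$ | $\log_2(2\rho)$ |
| Inframetrics | $\rho\max\{u,v\}$ | $\rho$ | $\max\{1,\log_2\rho\}$ |
| $r$th powers of metrics, $r\ge1$ | $(u^{1/r}+v^{1/r})^r$ | $1$ | $r$ |

By (2), every ultrametric is a $\Phi$-space. If $p>1$, letting $s$ increase to $p$ shows that $\Phi(\theta^p,(1-\theta)^p)\ge1$ for all $\theta$. Hence $\Phi(u^p,v^p)\ge(u+v)^p$, and the $p$th power of every metric is then a $\Phi$-space too.

For every $\lambda>\rho$ there is a constant $K$ such that
$$\Phi(u,v)\le\lambda u+Kv\qquad\text{for all }u,v\ge0.\tag{3}$$
To see this, choose $\eta>0$ with $\Phi(1,\eta)\le\lambda$, set $K=\Phi(1/\eta,1)$, and distinguish $v\le\eta u$ from $v>\eta u$. We call $\Phi$ *tame* if (3) also holds with $\lambda=\rho$. The first two examples are tame, with $K=\rho$.

**Existing bounds.** The closest lower bounds are those of Veldt et al. Their 2025 paper shows that $\Omega(n^2)$ queries are needed to solve MFC exactly, or to approximate the completion edges without counting $W$. Theorem 3 of their 2026 paper is the example for badly chosen representatives. Our Instance IV is a randomized version of that example. Hiding small clusters of points goes back to Indyk (1999).

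Höckendorff et al. (2026) prove query lower bounds for $(1+\varepsilon)$-approximate MSTs in doubling metrics, and Bateni et al. (2024) study MSTs with weak and strong oracles. Neither setting has an initial forest. Relaxed triangle inequalities have been studied for the traveling salesman problem (Andreae and Bandelt, 1995) and shape matching (Fagin and Stockmeyer, 1998). Inframetrics were proposed as a model of Internet latencies (Fraigniaud et al., 2008).

## 3 Representative Algorithms

### 3.1 Approximation analysis for fixed $R$

Part (a) of the following theorem adapts the edge-orientation argument of Veldt et al. (2026, Theorem 1).

**Theorem 1.** *Suppose (3) holds, and let $\Delta=\max_i\operatorname{cost}(P_i)$. In every $\Phi$-space:*

*(a) MultiRepMFC$(R)$ returns a tree of weight at most $W+\lambda w(M^*)+K\operatorname{cost}(\mathcal P,R)$.*

*(b) RepPairs$(R)$ returns a tree of weight at most $W+\lambda^2w(M^*)+(\lambda+1)Kt\Delta$.*

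*Proof.* View $M^*$ as a tree on the components and orient it toward a root. Let $(x,y)$ be the edge leaving $P_i$. Let $r_x$ and $r_y$ be the nearest representatives of $x$ and $y$ in their own components. By (3),
$$d(r_x,y)\le\lambda d(x,y)+K\operatorname{cost}(P_i),\qquad d(r_x,r_y)\le\lambda d(r_x,y)+K\Delta.$$
The edges $(r_x,y)$ form a completion available to MultiRepMFC, and the edges $(r_x,r_y)$ form one available to RepPairs. At most one edge leaves each component, so summing proves both bounds. ∎

### 3.2 Choosing the representatives

Repeated use of a relaxed triangle inequality can inflate distances along a path. The next lemma shows that $p$ controls this growth. It is a version of the chain lemma of Frink (1937), proved with the midpoint device of Gilbert and Moore (1959). Fix $\theta$ attaining the definition of $p$, and let $C=2/\theta$.

**Lemma 2.** *For distinct points $x_0,\dots,x_j$ of a $\Phi$-space,*
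$$d(x_0,x_j)^{1/p}\le C\sum_{i=1}^j d(x_{i-1},x_i)^{1/p}.$$

*Proof.* Put $\sigma_i=d(x_{i-1},x_i)^{1/p}$ and $S=\sum_i\sigma_i$. Lay segments of lengths $\sigma_1,\dots,\sigma_j$ consecutively along $[0,S)$ and mark their midpoints. The marks in an interval $J$ correspond to a subpath. Let $f(J)$ be the distance between the ends of that subpath, or zero if $J$ has no marks.

Starting with $[0,S)$, split every interval containing at least two marks into half-open intervals in proportion $\theta:1-\theta$. This process terminates. We show from the bottom up that $f(J)\le(C|J|)^p$ for every interval that arises.

This is clear if $J$ has no marks. Suppose it has only mark $i$. If $J=[0,S)$, then $|J|=\sigma_i$. Otherwise its parent contains mark $i$ and a neighboring mark, so the parent has length at least $\sigma_i/2$. In both cases $|J|\ge\theta\sigma_i/2$, and therefore $f(J)=\sigma_i^p\le(C|J|)^p$.

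Finally, if $J$ is split into $J_1$ and $J_2$, then
$$f(J)\le\Phi(f(J_1),f(J_2))\le(C|J|)^p\,\Phi(\theta^p,(1-\theta)^p)\le(C|J|)^p.$$
Taking $J=[0,S)$ proves the lemma. ∎

**Theorem 3.** *For every $\varepsilon>0$, one can compute from the forest weights alone a set of at most $t+C\varepsilon^{-1/p}k$ representatives with $\operatorname{cost}(P_i)\le\varepsilon W/t$ for every $i$.*

*Proof.* If $W=0$, all components are singletons and we take $R=\mathcal X$. Otherwise give each forest edge $e$ the length $w(e)^{1/p}$. By Hölder's inequality, the total length $S$ is at most $n^{1-1/p}W^{1/p}$. Let $r=(\varepsilon W/t)^{1/p}/C$.

Root each tree and process its vertices from the bottom up. At a nonroot vertex $v$, consider the longest path that starts at the parent of $v$, passes through $v$, and descends along undeleted edges. If its length exceeds $r$, make $v$ a representative and delete its remaining subtree together with its parent edge. At the end, make every root a representative.

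When a vertex is processed, all its undeleted descendants are within length $r$ of it. Thus every point has a forest path of length at most $r$ to a representative. By Lemma 2, their distance is at most $(Cr)^p=\varepsilon W/t$. Each nonroot representative deletes length more than $r$, so there are at most $S/r\le C\varepsilon^{-1/p}k$ of them. ∎

**Corollary 4.** *Fix $\varepsilon>0$ and $\lambda>\rho$, or $\lambda=\rho$ if $\Phi$ is tame. Given the forest weights, $O(nk)$ queries suffice for ratio $\max\{1+\varepsilon,\lambda\}$ for MFC, and for ratio $\max\{(1+\varepsilon)\gamma,\lambda\}$ for MST with overlap $\gamma$. With $\lambda^2$ in place of $\lambda$, $O(k^2)$ queries suffice.*

*Proof.* Apply Theorem 3 with parameter $\varepsilon/((\lambda+1)K)$, obtaining $|R|=O(k)$. By Theorem 1, the two algorithms return weights at most $(1+\varepsilon)W+\lambda w(M^*)$ and $(1+\varepsilon)W+\lambda^2w(M^*)$. For MST, substitute (1). ∎

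The $O(nk)$ bound is also attained by the unmodified DP-MultiRepMFC algorithm of Veldt et al. (2026), with a budget of $O(k)$ representatives. That algorithm runs the farthest-point traversal of Gonzalez (1985) in each component and allocates the budget optimally among the traversals. Suppose $j$ points cover a component with radius $\Delta$. Two of the first $j+1$ traversal points share a covering point, so the first $j$ have covering radius at most $\Phi(1,1)\Delta$. The allocation therefore has cost at most $\Phi(1,1)$ times that of Theorem 3, and Theorem 1(a) applies.

### 3.3 One representative in a metric space

**Theorem 5.** *Let $d$ be a metric, and choose one arbitrary representative per component. MFC-Approx returns weight at most $W+w(T_{\mathcal X})$, and RepPairs returns weight at most $W+2w(T_{\mathcal X})$. These one-round algorithms therefore have ratios $2$ and $3$ for MFC, and $\gamma+1$ and $\gamma+2$ for MST with overlap $\gamma$.*

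*Proof.* For RepPairs, double $T_{\mathcal X}$ and shortcut an Euler tour to the representatives.

For MFC-Approx we pack directed cuts, in the spirit of Edmonds (1967). For $\tau>0$, join two components if an edge available to the algorithm connects them with weight less than $\tau$. Call the resulting connected unions of components *clusters*, and let $\kappa(\tau)$ be their number. By Kruskal's algorithm, the completion found has weight $\int_0^\infty(\kappa(\tau)-1)\,d\tau$.

For a cluster $S$, let $U_S=\{x:d(x,R\cap S)<\tau\}$. This set is nonempty, and $U_S\subseteq S$ by the definition of clusters. Root $T_{\mathcal X}$. Call its edge from a child $x$ to a parent $y$ *active at $\tau$* if $x\in U_S$ and $y\notin U_S$, where $S$ is the cluster containing $x$. Every $U_S$ that misses the root contributes a distinct active edge. So at least $\kappa(\tau)-1$ edges are active.

Suppose $(x,y)$ is active at both $\tau<\tau'$, and let $S\subseteq S'$ be the corresponding clusters of $x$. Then
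$$\tau'\le d(y,R\cap S')\le d(y,R\cap S)<d(x,y)+\tau.$$
The edge is thus active for a set of times of measure at most $d(x,y)$. Summing over edges bounds the integral by $w(T_{\mathcal X})$.

The ratios follow from $W\le w(T^*)$, $w(T_{\mathcal X})\le w(T^*)$, and $W\le\gamma w(T_{\mathcal X})$. ∎

## 4 Matching Lower Bounds

Our instances divide the points into blocks, each with a random point called its *port*. The blocks are secretly arranged into groups, and the ports within a group are cheap to connect. The three regimes correspond to how precisely a query must be aimed to detect such a connection.

### 4.1 A search game

Let $g\ge2$ divide $h$. Partition $h$ blocks uniformly at random into groups of size $g$. Each block $i$ has a random port $a_i$. The ports are independent of one another and of the partition.

A *probe* consists of two blocks $i\ne j$ and a set $A$ of possible values of $(a_i,a_j)$. Its *price* is the prior probability that $(a_i,a_j)\in A$. It *hits* if $i$ and $j$ belong to the same unexposed group and $(a_i,a_j)\in A$. That group then becomes *exposed*: the player learns its members and their ports. Otherwise the player learns only that the probe missed.

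In the first phase, the player adaptively makes at most $q$ probes, each of price at most $\beta$. All ports are then revealed. In the second phase, the player makes at most $2h$ further probes, with $A$ containing all values.

**Lemma 6.** *Suppose $h\ge96g^3$ and $q\beta\le h^2/(48g^3)$. For any randomized player, with probability at least $3/4$ the exposed groups contain fewer than $h/g$ blocks.*

*Proof.* By averaging, assume the player is deterministic. Using probes with empty $A$, we may assume that on every answer sequence it respects the price limit and makes exactly $q$ and $2h$ probes in the two phases. Put $\beta_\tau=\beta$ for $\tau\le q$ and $\beta_\tau=1$ afterward. Let $s=\lceil h/g^2\rceil$. Since $(s-1)g<h/g$, it suffices to bound the probability of $s$ hits.

Fix times $\tau_1<\dots<\tau_s$. Consider a simulated game that reports a miss at all other times. At the chosen times it evaluates the probe, and it stops if that probe misses. If $\tau_1,\dots,\tau_s$ are the first $s$ hit times of the real game, then the two games agree through time $\tau_s$, and all $s$ simulated probes hit.

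Condition on a history of the simulation that reaches time $\tau_\ell$. This conditions exactly on $\ell-1$ specified sets being groups with specified ports, and also on all ports if $\tau_\ell>q$. The remaining $h'=h-(\ell-1)g\ge h/2$ blocks are still uniformly partitioned. In the first phase, their ports also retain their independent prior distributions. The conditional probability of a hit is therefore at most
$$\beta_{\tau_\ell}\frac{g-1}{h'-1}\le\frac{2g}{h}\beta_{\tau_\ell}.$$

Let $\Lambda=(2g/h)(q\beta+2h)$. The hypotheses give $\Lambda\le h/(12g^2)$. Multiplying the conditional bounds and summing over the choices of times gives
$$\Pr[\text{at least }s\text{ hits}]\le\frac{\Lambda^s}{s!}\le\left(\frac{e\Lambda}{s}\right)^s\le\left(\frac e{12}\right)^s<\frac14.\qquad∎$$

**Common setup.** We choose $g$ to be a large constant and assume $96g^3\le t\le n/2$. Put $h=g\lfloor t/g\rfloor$, so that $h\ge96g^3$ and $h\ge t/2$. Split $\mathcal X$ into fixed blocks $B_1,\dots,B_h$, each of size $m=\lfloor n/h\rfloor\ge2$ or $m+1$.

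Each block receives a fixed spanning tree, and the union of these trees will lie in an MST. Deleting $t-h$ fixed edges gives an initial forest with exactly $t$ components and overlap 1. In particular, $w(T^*)=w(T_{\mathcal X})$. We bound the weight of an arbitrary output spanning tree, so each result applies to both MFC and MST.

### 4.2 Adaptive algorithms

**Theorem 7.** *Fix an admissible $\Phi$ and $c\ge1$. There is a constant $t_0$ such that, for $t_0\le t\le n/2$, an adaptive $c$-approximation in $\Phi$-spaces needs:*

1. *$\Omega(n^2)$ queries if $c<\rho$;*
2. *$\Omega(nk)$ queries if $c<\rho^2$;*
3. *$\Omega(k^2)$ queries for every $c$.*

*This holds even if the forest lies in an MST, all distances inside components are supplied, and the output need not contain the forest.*

*Proof.* Set $\mu=\rho$, $\mu=\rho^2$ and $\mu=2c$ in the three cases, respectively. Thus $\mu>c$. Let $L=gn/h$ and $U=\mu L$. Every distance between distinct points will lie in $[1,U]$.

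**Inside blocks.** The tree on each block is a path, and the port is a uniformly random point of the block. Let $|x-y|$ be the number of path edges between $x$ and $y$. For distinct points of one block, set
$$d(x,y)=\begin{cases}\min\{|x-y|^p,U\}&\text{if }p>1,\\ 1&\text{if }p=1.\end{cases}$$
Each block is the $p$th power of a metric or an ultrametric, and hence is a $\Phi$-space. These distances do not depend on the random choices. The path edges have the minimum possible weight, so their union lies in an MST.

For $x\in B_i$, let $N(x)=\{y\in B_i:d(x,y)<U\}$. Let $\nu$ be the maximum of $\Pr[a_i\in N(x)]$ over all $i$ and $x\in B_i$. Then
$$\nu=O(t/k).\tag{4}$$
For $p=1$ this holds because $k=t$. For $p>1$, we have $\nu\le3U^{1/p}/m=O((t/n)^{1-1/p})$.

**Instance I.** Ports in the same group are at distance $L$. All other pairs from different blocks are at distance $U=\rho L$.

To verify $d(x,z)\le\Phi(d(x,y),d(y,z))$, suppose one of the pairs on the right joins different blocks. By (2), the right side is at least $\rho L=U$. Otherwise all three points lie in one block.

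**Instance II.** For distinct blocks $i,j$ in the same group, set
$$d(a_i,a_j)=L,\qquad d(a_i,y)=\rho L\quad\text{for }y\in N(a_j)\setminus\{a_j\}.$$
All other pairs from different blocks are at distance $U=\rho^2L$. Call the pairs of ports in a common group *links*.

Consider distinct $x,y,z$. If $d(x,y)$ or $d(y,z)$ is at least $\rho L$, then (2) proves the inequality. So assume each of these two pairs is a link or lies inside a block.

- If both lie inside a block, the inequality is already known.
- If both are links, then $d(x,z)=L$ and (2) applies.
- Otherwise, by symmetry, $x=a_i$, $y=a_j$ and $z\in B_j$. If $z\in N(a_j)$, then $d(x,z)=\rho L=\Phi(L,0)$. If not, then $d(y,z)=U$. Either way the inequality holds.

**Instance III.** If $p>1$, let $H$ be the unweighted graph formed by the block paths and a clique on the ports of each group. Set $d=\min\{\operatorname{dist}_H,U^{1/p}\}^p$. This is the $p$th power of a metric. It agrees with the distances already defined, because a block meets the rest of $H$ only through its port.

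If $p=1$, put distinct points at distance 1 when their blocks are in the same group, and at distance $U$ otherwise. This is an ultrametric.

**Queries as probes.** Let $x\in B_i$ and $y\in B_j$ with $i\ne j$. Then $d(x,y)=U$ unless the two blocks share a group and the following condition holds.

| Instance | Condition on the ports | Price bound $\beta$ | $h^2/\beta$ |
|---|---|---|---|
| I | $a_i=x$ and $a_j=y$ | $1/m^2$ | $\Omega(n^2)$ |
| II | ($a_i=x$ and $a_j\in N(y)$) or ($a_j=y$ and $a_i\in N(x)$) | $2\nu/m$ | $\Omega(nk)$ |
| III | $a_i\in N(x)$ and $a_j\in N(y)$ | $\nu^2$ | $\Omega(k^2)$ |

The last column uses (4), $h=\Theta(t)$ and $hm=\Theta(n)$.

A player can simulate the algorithm with at most one probe per query. It already knows all distances inside blocks and all distances involving an exposed block. For any other query it probes the condition in the table. A miss means that the answer is $U$, and a hit reveals enough to compute the answer.

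**Weight of the output.** Suppose the algorithm makes at most $h^2/(48g^3\beta)$ queries and returns $T$. Select $h-1$ edges of $T$ that form a spanning tree on the blocks, and probe their block pairs in the second phase. Every selected edge within a group now lies in an exposed group.

The selected edges are acyclic on the blocks. By Lemma 6, with probability at least $3/4$ fewer than $h/g$ of them lie within groups. In that event,
$$w(T)\ge(h-1-h/g)U\ge(1-2/g)\mu hL.$$
On the other hand, we can use the block paths, connect the ports within each group, and then connect the groups. This gives
$$w(T_{\mathcal X})\le n+hL+(h/g)U=\left(1+\frac{1+\mu}{g}\right)hL.$$
The ratio of these bounds tends to $\mu>c$ as $g$ grows. For a large enough constant $g$, the algorithm fails with probability at least $3/4$ on the random instance, and hence on some fixed instance. ∎

### 4.3 One-round algorithms

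In the next instances, the forest weights give away the ports. A one-round algorithm learns them too late to aim its queries.

**Theorem 8.** *Fix $c\ge1$. There is a constant $t_0$ such that, for $t_0\le t\le n/2$, a one-round $c$-approximation in metric spaces needs $\Omega(n^2)$ queries if $c<2$, and $\Omega(nt)$ queries if $c<3$. This holds even if the forest lies in an MST and the output need not contain it.*

*Proof.* The tree on each block is a star with a fixed center, and the port is a uniformly random leaf. The *core* of block $i$ is $B_i\setminus\{a_i\}$. The *port set* of a group consists of its $g$ ports. The cores and port sets partition $\mathcal X$.

Two points in the same core or port set are at distance $1/n$. Each core is at distance 1 from the port set of its own group. All remaining distances equal $\mu$, where $\mu=1$ in **Instance IV** and $\mu=2$ in **Instance V**. Both are metrics, because distances between parts depend only on the parts and lie in $\{1,2\}$.

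Kruskal's algorithm can first take the star edges inside cores and a tree on each port set, then the $h$ edges from centers to their ports, and finally edges between groups. So the stars lie in an MST, and
$$w(T_{\mathcal X})\le1+h+\mu(h/g-1)\le(1+2/g)h.\tag{5}$$

A query between different blocks returns $\mu$ unless the blocks share a group and the following holds: both endpoints are ports in Instance IV, or at least one is a port in Instance V. The corresponding prices are at most $\beta=1/(m-1)^2$ and $\beta=2/(m-1)$. Since $h(m-1)\ge n/3$, the quantity $h^2/\beta$ is $\Omega(n^2)$ and $\Omega(nt)$, respectively.

Suppose the algorithm makes at most $h^2/(48g^3\beta)$ queries. These are fixed in advance, so the player can make all the corresponding probes before answering any query. Once the ports are revealed, it can compute every answer, including those inside blocks. It thereby obtains the output $T$.

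Contract each core to a node, leaving $h$ core nodes and $h$ ports. Select $2h-1$ edges of $T$ that form a spanning tree on these nodes. In the second phase, probe those that join different blocks. By Lemma 6, with probability at least $3/4$ fewer than $2h/g$ selected edges lie inside exposed groups.

Every other selected edge either joins different groups and has weight $\mu$, or joins a core to its own port and has weight 1. There are at most $h$ edges of the latter kind. Therefore
$$w(T)\ge\mu(2h-1-2h/g)-(\mu-1)h\ge(\mu+1-6/g)h.\tag{6}$$
The ratio of (6) to (5) tends to $\mu+1$ as $g$ grows. ∎

### 4.4 Imperfect initial forests

**Theorem 9.** *Fix $\gamma>1$ and $c\ge1$. There is a constant $t_0$ such that the following hold for MST with overlap $\gamma$ when $t_0\le t\le n/4$.*

*(a) If $c<\gamma$, adaptive algorithms need $\Omega(n^2)$ queries, even in ultrametrics.*

*(b) In metric spaces, one-round algorithms need $\Omega(n^2)$ queries if $c<\gamma+1$, and $\Omega(nt)$ queries if $c<\gamma+2$.*

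*Proof.* We add a hidden-cluster gadget on which the prediction cannot be improved cheaply. Let $Y$ consist of $n'=g\lfloor n/(2g)\rfloor$ points, randomly partitioned into groups of size $g$. For a parameter $D>0$, distances are $D/(gn')$ within groups and $D/n'$ between groups. The forest on $Y$ is a fixed spanning path. It has weight at most $D$, whereas an MST of $Y$ has weight at most $2D/g$.

Apply Lemma 6 with singleton blocks and $\beta=1$, probing the output edges in the second phase. With probability at least $3/4$, a spanning tree of $Y$ found with at most $(n')^2/(48g^3)$ queries has weight at least $(1-2/g)D$. Supplying the path weights accounts for fewer than $n'$ of these queries.

(a) Take $D=\gamma-1$ and $n$ large enough that $D/n'\le1$. Place the remaining points at distance $1/(gn)$ from each other and at distance 1 from $Y$. This is an ultrametric. Take a fixed forest with $t$ components on the remaining points, and attach the path on $Y$ by one unit edge.

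Some MST contains all forest edges not on that path. These edges weigh at least 1, so the overlap is at most $1+D=\gamma$. The MST weight is $1+O(1/g)$.

If the output $T$ induces $j$ components on $Y$, it has at least $j$ unit edges leaving $Y$. Joining these components arbitrarily inside $Y$ gives a spanning tree of $Y$ of weight at most $w(T)-1$. Hence, within the query limit above, $w(T)\ge1+(1-2/g)(\gamma-1)$ with probability at least $3/4$. The ratio exceeds $c$ for large $g$.

(b) Let $Z$ be an independent copy of Instance IV or V on $n-n'+1\ge2t$ points. Its forest has weight at least $h-g$, since fewer than $g$ star edges were deleted. Set $D=(\gamma-1)(h-g)$. Identify a fixed point of $Y$ with a fixed point of $Z$, and measure distances between the two spaces through this point. The union of the forests has $t$ components.

Collapsing either space to the common point projects onto the other, and every distance is the sum of its two projected distances. So any spanning tree $T$ yields, without queries, spanning trees of $Y$ and $Z$ with total weight at most $w(T)$. In particular, the union of MSTs of $Y$ and $Z$ is an MST. The overlap is therefore at most $1+D/(h-g)=\gamma$, and by (5) the MST weight is at most $(1+O(1/g))h$.

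Each query can be answered using one query in each space. Conditioning on either space thus gives a one-round algorithm for the other. Suppose the number of queries is below both the limit for $Y$ and the limit in the proof of Theorem 8. Then with probability at least $1/2$, both (6) and the bound for $Y$ hold, giving
$$w(T)\ge(\mu+1-6/g)h+(1-2/g)D=(\gamma+\mu-O(1/g))h.$$
For $c<\gamma+\mu$ and large $g$, the success probability is at most $1/2$. ∎

### 4.5 Summary of query complexities

**Theorem 10.** *Fix $c\ge1$, $\gamma\ge1$ and an admissible $\Phi$. There is a constant $t_0$ such that the following bounds hold for $t_0\le t\le n/4$, for both deterministic and randomized algorithms. The implied constants depend only on $c$, $\gamma$ and $\Phi$.*

*(a) In metric spaces, the one-round query complexity of ratio $c$ for MST with overlap $\gamma$ is*
$$\begin{cases}\Theta(n^2)&c<\gamma+1,\\ \Theta(nt)&\gamma+1\le c<\gamma+2,\\ \Theta(t^2)&c\ge\gamma+2.\end{cases}$$

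*(b) In $\Phi$-spaces with known forest weights, the adaptive query complexity is*
$$\begin{cases}\Theta(n^2)&c<\max\{\gamma,\rho\},\\ \Theta(nk)&\max\{\gamma,\rho\}<c<\rho^2,\\ \Theta(k^2)&c>\max\{\gamma,\rho^2\}.\end{cases}$$

*(c) MFC on arbitrary forests has the complexities obtained by setting $\gamma=1$ in (a) and (b). If $\Phi$ is tame and $\rho>1$, its adaptive complexity is also $\Theta(nk)$ at $c=\rho$ and $\Theta(k^2)$ at $c=\rho^2$.*

*Proof.* The upper bounds come from querying all pairs, Corollary 4 and Theorem 5. The lower bounds are Theorems 7–9. The $\Omega(t^2)$ bound in (a) is the third part of Theorem 7 with $\Phi(u,v)=u+v$. ∎

## 5 Conclusions and Discussion

For $t=o(n)$ above a large constant, no subquadratic one-round algorithm improves the factor 2 of MFC-Approx to a smaller constant. Reducing its query count to $o(nt)$ rules out every fixed ratio below 3. Its MST guarantee improves from $2\gamma$ to $\gamma+1$, and no further within this class. Under a relaxed triangle inequality, MultiRepMFC has the best constant ratio available to any subquadratic algorithm, and attains it with an optimal number of queries.

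These are worst-case statements about all $\Phi$-spaces, and particular distances can be easier. Squared metrics satisfy the relaxed inequality with $\rho=2$, but they also satisfy a stronger inequality with $\rho=1$ and $p=2$. For that class, Theorem 10 gives adaptive MFC complexity $\Theta(nt)$ at every fixed ratio above 1.

We have not optimized the constants as $c$ approaches a threshold, and Theorem 10(b) does not cover the boundary $c=\gamma$. It would also be useful to know whether the middle regime survives when an algorithm can inspect the data objects as well as query their distances.
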